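# THE LENGTH OF THE TRUNCATION PATH OF A COMPLEMENTARITY PROBLEM IN BANACH SPACE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The complementarity problem for a bounded, hemicontinuous, α-monotone operator on a closed convex cone in a reflexive space can be solved by cutting the cone with balls of growing radius. In dimension at least two, we determine the norms and the functions α for which the resulting path has finite length for every cone and every such operator. For strongly monotone operators we find the worst-case relative length, up to a bounded error, in terms of a condition number κ. It is √κ if the norm is not 2-uniformly convex, and an explicit multiple of √(log κ) if it is.

## 1. Introduction and statement of the main results

Throughout, $B$ is a reflexive real Banach space of dimension at least two, paired with its dual by $\langle x,u\rangle$. We fix $\alpha:[0,\infty)\to[0,\infty)$ such that $\alpha(0)=0$ and $\alpha(r)/r$ is positive and nondecreasing for $r>0$. Remark 1 shows that this normalization loses no generality. An *α-problem* consists of a closed convex cone $C\subset B$ and a map $T:C\to B^*$ which is bounded on bounded sets, hemicontinuous (weak\* continuous on segments), and *α-monotone*:
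$$\langle x-y,Tx-Ty\rangle\ge\|x-y\|\,\alpha(\|x-y\|)\qquad(x,y\in C).$$
The case $\alpha(r)=kr$ is *strong monotonicity with constant $k$*.

Bazaraa, Goode and Nashed [2] proved that an α-problem has exactly one *solution*, that is, one $\bar x\in C$ with $\langle \bar x,T\bar x\rangle=0$ and $\langle z,T\bar x\rangle\ge0$ for all $z\in C$. They put $K_p=\{x\in C:\|x\|\le p\}$ and follow the unique $x_p\in K_p$ with
$$\langle z-x_p,Tx_p\rangle\ge0\qquad(z\in K_p).\tag{1}$$
For $p>0$ they show that $\gamma(p)=\langle x_p,Tx_p\rangle\le0$, that $\|x_p\|=p$ when $\gamma(p)<0$, and that $x_p=\bar x$ when $\gamma(p)=0$. So $p\mapsto x_p$, for $0\le p\le\bar p=\|\bar x\|$, is a path from $0$ to $\bar x$. We call it the *truncation path*, and we ask how long it is.

The answer depends on the curvature of the unit sphere. For distinct unit vectors $a,b$ and a unit vector $e$, put
$$\chi(a,b)=\frac{8\,(1-\|(a+b)/2\|)}{\|a-b\|^2},\qquad \sigma(e)=\liminf_{a,b\to e}\chi(a,b),\qquad \sigma(B)=\liminf_{\|a-b\|\to0}\chi(a,b).$$
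The norm is *2-uniformly convex* exactly when $\sigma(B)>0$. One always has $\sigma(B)\le1$ [8]. For $L^s[0,1]$ the value is $s-1$ if $1<s\le2$, and $0$ if $2<s<\infty$ [7].

**THEOREM 1.** *The truncation paths of all α-problems in $B$ have finite length if and only if one of the following holds:*

(i) $\lim_{r\to0}\alpha(r)/r>0$;

(ii) *$\sigma(e)>0$ for every unit vector $e$, and*
$$\int_0^1\Big(\frac1r\log^+\frac1{\alpha(r)}\Big)^{1/2}dr<\infty.\tag{2}$$

For example, when $\alpha(r)=r^\beta$ with $\beta>1$, finite length characterizes the norms with $\sigma(e)>0$ everywhere. For every other norm, no α weaker than strong monotonicity guarantees finite length.

For $\kappa\ge1$, let $L(\kappa)$ be the supremum of (length of the path)$/\|\bar x\|$ over all strongly monotone problems in $B$, on all cones, such that $\bar x\ne0$ and $\|T0\|\le\kappa k\|\bar x\|$.

**THEOREM 2.** (a) *If $\sigma(B)=0$, then $\sqrt\kappa-1\le L(\kappa)\le\sqrt\kappa$ for all $\kappa\ge1$.*

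(b) *If $\sigma(B)>0$, then, as $\kappa\to\infty$,*
$$\Big(\frac{\log\kappa}{2\sigma(B)}\Big)^{1/2}-o(1)\le L(\kappa)\le\Big(\frac{\log\kappa}{2\sigma(B)}\Big)^{1/2}+2 .$$

Thus no norm has a rate strictly between $\sqrt{\log\kappa}$ and $\sqrt\kappa$, and the lengths of the paths determine $\sigma(B)$.

In Hilbert space the truncation path is a reparametrized Tikhonov curve. Finite length of such curves is a hypothesis in the convergence theory of Attouch and Cominetti [1]. Torralba [10] showed that it can fail for a convex function, and Bolte and Pauwels [3, §5.4] gave strictly convex planar examples of any finite smoothness. Bungert and Burger [4] obtained bounded variation results for least squares with homogeneous penalties. Bounds of orders $\sqrt\kappa$ and $\sqrt{\log\kappa}$, with a different condition number, occur for gradient flows in [6]. All these works measure length in a Hilbert norm, where the alternative in Theorem 2 cannot be seen.

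Our upper bounds come from the computation by which [2] shows that $\gamma(p)/p$ increases, keeping two terms that are discarded there. For gradients in Hilbert space the resulting inequality is known; see, for instance, [9, Lemma 2.2]. For the lower bounds we prescribe a path with fine oscillations, as in [3], and place them where the sphere is flattest. The operator is then built by two standard devices: interpolation by a maximum of convex functions, and smoothing of a maximum by random perturbation.

## 2. Proofs of the Theorems

Consider an α-problem with $\bar p>0$, and write $\operatorname{Len}[q,p]$ for the length of its path over $[q,p]$. Put $\lambda(0)=\|T0\|$ and $\lambda(p)=-\gamma(p)/p$ for $0<p\le\bar p$. Then $\lambda(\bar p)=0$, and $\lambda>0$ on $(0,\bar p)$. For $0\le p\le\bar p$ we have $\|x_p\|=p$ and, by (1),
$$\langle z,-Tx_p\rangle\le\lambda(p)\|z\|\quad(z\in C),\qquad\text{with equality for }z=x_p.\tag{3}$$
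For $0<p<\bar p$ let $\theta_p=x_p/p$ and $w_p=-Tx_p/\lambda(p)$.

**LEMMA 1.** *The path is continuous, $\lambda$ is decreasing, and $\lambda(q)\ge\alpha(\bar p-q)$. For $0<q<p<\bar p$,*
$$p\lambda(q)(1-\langle\theta_p,w_q\rangle)+q\lambda(p)(1-\langle\theta_q,w_p\rangle)\le(p-q)(\lambda(q)-\lambda(p)).\tag{4}$$
*If $T$ is strongly monotone with constant $k$, then for $0\le q<p\le\bar p$,*
$$\operatorname{Len}[q,p]\le\big((p-q)(\lambda(q)-\lambda(p))/k\big)^{1/2}.\tag{5}$$

PROOF. For $0\le q<p\le\bar p$, the right side of (4) equals
$$\langle x_p-x_q,Tx_p-Tx_q\rangle+\big[p\lambda(q)+\langle x_p,Tx_q\rangle\big]+\big[q\lambda(p)+\langle x_q,Tx_p\rangle\big].$$
Dropping the first term gives (4). The brackets are nonnegative by (3). Dropping them gives
$$r\alpha(r)\le(p-q)(\lambda(q)-\lambda(p)),\qquad r=\|x_p-x_q\|\ge p-q.$$
This proves the first three assertions. Applying it to the intervals of a partition and using the Cauchy–Schwarz inequality gives (5). ∎

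**LEMMA 2.** *Suppose that $\sigma(e)>0$ for every unit vector $e$. Then there is $c>0$, depending on the problem, such that for $0<q<p<\bar p$,*
$$\operatorname{Len}[q,p]\le p-q+\Big(\frac{p^2-q^2}{2c}\log\frac{\lambda(q)}{\lambda(p)}\Big)^{1/2}.\tag{6}$$
*If $\sigma(B)>0$, one may take $c=\sigma(B)$.*

PROOF. We first show that $\theta_p$ converges as $p\to0$. By (4), $\langle\theta_p,w_q\rangle\ge\lambda(p)/\lambda(0+)$ for $q<p$. Hence, by (3), every point of the closed convex hull of $\{\theta_p:p\le p_0\}$ has norm at least $\lambda(p_0)/\lambda(0+)$, and this tends to $1$ as $p_0\to0$. A weak cluster point $e$ of $\theta_p$ as $p\to0$ lies in all these hulls. So $\|e\|=1$, and the norm tends to $1$ uniformly on the segments $[e,\theta_p]$.

Suppose that $\|\theta_{p_n}-e\|\ge\varepsilon$ for some $p_n\to0$. Normalize the point of $[e,\theta_{p_n}]$ at distance $\varepsilon$ from $e$, and call the result $b_n$. Then $\|b_n-e\|\to\varepsilon$ and $\chi(e,b_n)\to0$. Since $\varepsilon$ may be decreased at will, this contradicts $\sigma(e)>0$. Thus $\theta_p$ extends continuously to $[0,\bar p]$.

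Next let $a,b\in C$ be distinct, nearby unit vectors. Let $w$ satisfy $\langle z,w\rangle\le\|z\|$ on $C$ and $\langle a,w\rangle=1$. With $m=(a+b)/2$ and $b'=m/\|m\|$,
$$1-\langle b,w\rangle=2(1-\|m\|)+2\|m\|(1-\langle b',w\rangle)\ge\tfrac14\chi(a,b)\|a-b\|^2.\tag{7}$$
The vectors $\theta_p$ lie in a compact set, so $\chi$ is bounded away from zero on sufficiently close pairs of them. Hence for some $c>0$,
$$1-\langle\theta_p,w_q\rangle\ge\tfrac12c\|\theta_p-\theta_q\|^2\quad\text{whenever }|p-q|\text{ is small enough}.\tag{8}$$

To improve the constant, let $c_0$ be the lower limit of $2(1-\langle b,w\rangle)/\|a-b\|^2$ over all triples as above with $\|a-b\|\to0$. If $c_0$ is finite, take a sequence that realizes it. Along that sequence $1-\|m\|=O(\|a-b\|^2)$, so $\|a-b'\|\sim\frac12\|a-b\|$. The identity in (7) then gives $c_0\ge\frac12\sigma(B)+\frac12c_0$. Therefore (8) holds for every $c<\sigma(B)$.

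Finally, combine (4), (8) and the inequality $2(s-t)/(s+t)\le\log(s/t)$ for $s\ge t>0$. For close $q<p$ we get
$$q^2\|\theta_p-\theta_q\|^2\le\frac{q(p-q)}c\log\frac{\lambda(q)}{\lambda(p)}\le\frac{p^2-q^2}{2c}\log\frac{\lambda(q)}{\lambda(p)}.$$
Since $\|x_p-x_q\|\le p-q+q\|\theta_p-\theta_q\|$, the Cauchy–Schwarz inequality over fine partitions gives (6). If $\sigma(B)>0$, let $c\uparrow\sigma(B)$. ∎

We turn to the constructions. Unit vectors $e,h$ form a *pair of curvature $\tau$* if
$$\|e+yh\|=1+\tfrac12\tau y^2+o(y^2)\qquad(y\to0).$$
Such vectors are linearly independent.

**LEMMA 3.** *If $\tau>\sigma(B)$, there is a pair of curvature less than $\tau$. If $\tau>\sigma(e_0)$, there are such pairs $(e,h)$ with $e$ arbitrarily close to $e_0$.*

PROOF. Take a sequence of unit vectors $a,b$ realizing the relevant lower limit. Fix $\tau'<\tau$ and $\eta\in(0,1)$ so that eventually $\chi=\chi(a,b)<(1-\eta^2)\tau'$. Write $a=m-\varepsilon h$ and $b=m+\varepsilon h$ with $\|h\|=1$, and put $f(t)=\|m+th\|$. This convex function has a second-order Taylor expansion almost everywhere, and
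$$\chi\varepsilon^2=f(\varepsilon)+f(-\varepsilon)-2f(0)\ge\int_{-\varepsilon}^{\varepsilon}(\varepsilon-|t|)f''(t)\,dt.$$
So it has such an expansion, with $f''(t_0)<\tau'$, at some $t_0$ with $|t_0|\le(1-\eta)\varepsilon$. By convexity, $1-\chi\varepsilon^2\le f(t_0)\le1$, and $s=f'(t_0)$ satisfies $|s|\le\chi\varepsilon/\eta$. For $e=(m+t_0h)/f(t_0)$,
$$\|e+y(h-se)\|=\frac{1-sy}{f(t_0)}\,f\Big(t_0+\frac{f(t_0)y}{1-sy}\Big)=1+\tfrac12f(t_0)f''(t_0)y^2+o(y^2).$$
Along the sequence, $\|h-se\|\to1$ and $\|e-a\|\to0$. Normalizing $h-se$ gives the required pairs. ∎

The next two lemmas use the following data. Let $V$ be a linear subspace of $B$, and let $A:V\to B^*$ be a symmetric linear map with $|z|^2:=\langle z,Az\rangle\ge\|z\|^2$. For a continuous nondecreasing $\varphi\ge0$ on $[0,\infty)$, put
$$\Psi(z)=\int_0^{|z|}t\varphi(t)\,dt,\qquad\Psi'(z)=\varphi(|z|)Az.$$
We require that, for $z,z'\in V$,
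$$\Psi(z')-\Psi(z)-\langle z'-z,\Psi'(z)\rangle\ge\tfrac12\|z'-z\|\,\alpha(\|z'-z\|).\tag{9}$$
This holds if $\varphi\equiv1$ and $\alpha(r)=r$. It also holds if $\varphi(t)\ge\alpha(4t)/t$ for $t>0$. Indeed, with $r=|z'-z|$,
$$2\langle z'-z,\Psi'(z')-\Psi'(z)\rangle=\big(\varphi(|z'|)+\varphi(|z|)\big)r^2+\big(\varphi(|z'|)-\varphi(|z|)\big)\big(|z'|^2-|z|^2\big)\ge\varphi(r/2)r^2.$$
Integration along the segment bounds the left side of (9) below by $\frac18\varphi(r/4)r^2\ge\frac12r\alpha(r)$.

Let $\ell$ be a continuous decreasing function on $[0,1]$ with $\ell(1)=0$; it will play the part of $\lambda$. Put
$$D(p,q)=\int_p^q(\ell(p)-\ell(t))\,dt.$$
Given unit vectors $\theta_p\in V$, set $z_p=p\theta_p$ and choose $u_p\in B^*$ with $\|u_p\|=\langle\theta_p,u_p\rangle=1$. Call the family $(\theta_p)_{p\in P}$ *admissible* if
$$D(p,q)>q\ell(p)(1-\langle\theta_q,u_p\rangle)+\Psi(z_q-z_p)\tag{10}$$
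for all distinct $p,q\in P$.

**LEMMA 4.** *Let $P\subset[0,1]$ contain $0$ and $1$ and have no accumulation point except possibly $1$. Let $C\subset V$ be a convex cone, closed in $B$, on which $\|Ax\|\le M\|x\|$. Let $(\theta_p)_{p\in P}$ be an admissible family in $C$ with $p\mapsto A\theta_p$ norm continuous. Then there is an α-problem on $C$ with $\|T0\|=\ell(0)$, $\bar x=\theta_1$, and $x_p=p\theta_p$ for all $p\in P$.*

PROOF. For $p\in P$ and $x\in C$ define
$$g_p(x)=-\int_0^p\ell-\ell(p)\langle x-z_p,u_p\rangle+\Psi(x-z_p),\qquad g_p'(x)=-\ell(p)u_p+\Psi'(x-z_p).$$
Because $\ell(1)=0$, both are continuous on $P\times S$ for every segment $S\subset C$. Also $g_p'$ is bounded on bounded subsets of $C$, uniformly in $p$.

Condition (10) says that $g_q(z_q)>g_p(z_q)$ for $p\ne q$. For $q<1$ the set $P\setminus\{q\}$ is compact, so
$$\varepsilon_q=\min_{p\ne q}\big(g_q(z_q)-g_p(z_q)\big)>0.$$
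Let $U_q$ be independent random variables, uniform on $(0,\min(\varepsilon_q,1-q))$, and let $U_1=0$. Put
$$G(x)=\max_{p\in P}\,(g_p(x)-U_p).$$
For fixed $x$ the maximizer $\pi(x)$ is almost surely unique, since $P$ is countable and ties have probability zero. Define $Tx=\mathbb E\,g'_{\pi(x)}(x)$.

This operator is bounded on bounded sets. If $x^n\to x$ in a segment, then $\pi(x^n)\to\pi(x)$ almost surely, so $Tx^n\to Tx$ by bounded convergence. By (9),
$$G(x')\ge G(x)+\langle x'-x,g'_{\pi(x)}(x)\rangle+\tfrac12\|x'-x\|\,\alpha(\|x'-x\|).$$
Exchanging $x$ and $x'$, adding, and taking expectations shows that $T$ is α-monotone.

Finally $\pi(z_q)=q$ for every $q\in P$, so $Tz_q=-\ell(q)u_q$. Hence $z_q$ solves (1) on $K_q$, and $Tz_1=0$. ∎

**LEMMA 5.** *Let $(e,h)$ be a pair in $V$ of curvature at most $\tau$. Let $I\subset(0,1]$ be a compact interval on which $\ell$ is $C^1$, and let $v\ge0$ be continuous on $I$. Suppose that*
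$$D(p,q)>\Psi((q-p)e)\qquad(p\ne q\text{ in }[0,1]),\tag{11}$$
$$-\ell'(p)>\frac{\tau\ell(p)v(p)^2}{p}+\varphi(0)\max_\pm|e\pm v(p)h|^2\qquad(p\in I).\tag{12}$$
*For even $n$, divide $I$ into $n$ intervals of length $d$, with nodes numbered $0,\dots,n$. Put $y_p=0$ at even nodes, $y_p=d\,v(p)/p$ at odd nodes, and*
$$\theta_p=\frac{e+y_ph}{\|e+y_ph\|}.$$
*Then for large $n$ these vectors, together with $\theta_0=e$, form an admissible family. The polygon through the points $z_p$, $p\in I$, has length at least $\int_Iv-o(1)$.*

PROOF. Uniformly over the nodes, $z_p=pe+py_ph+O(d^2)$. The two sides of the polygon at an odd node $p$ are therefore $d(e\pm v(p)h)+O(d^2)$. Their norms add up to at least $2d\,v(p)-O(d^2)$, which gives the length estimate.

Let $f(y)=\|e+yh\|$, and let $\tau_0\le\tau$ be the curvature of the pair. The number $s=\langle h,u_p\rangle$ is a subgradient of $f$ at $y_p$. Comparing it with the difference quotients between $y_p$ and $(1\pm\eta)y_p$, for small $\eta$, gives $s=\tau_0y_p+o(d)$. Hence, uniformly,
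$$1-\langle\theta_q,u_p\rangle=\frac{f(y_q)-f(y_p)-s(y_q-y_p)}{f(y_q)}\le\tfrac12\tau(y_q-y_p)^2+o(d^2).\tag{13}$$

Suppose that (10) fails at points $p=p_n$, $q=q_n$ for infinitely many $n$. We may assume that both sequences converge. If the limits differ, passing to the limit contradicts (11).

Otherwise they have a common limit $t\in I$. Since $|q-p|\ge d$,
$$|y_q-y_p|\le\big(v(t)/t+o(1)\big)|q-p|,\qquad|qy_q-py_p|\le(v(t)+o(1))|q-p|.$$
Divide the reverse of (10) by $\frac12(q-p)^2$. The left side tends to $-\ell'(t)$. By (13) and the bound $\Psi(z)\le\frac12\varphi(|z|)|z|^2$, the upper limit of the right side is at most the right side of (12) at $t$. This contradicts (12). ∎

**PROOF OF THEOREM 1.** If (i) holds, $T$ is strongly monotone and (5) applies.

Suppose that (ii) holds. Condition (2) is equivalent to
$$\sum_j2^{-j/2}\big(\log^+(1/\alpha(2^{-j}))\big)^{1/2}<\infty.\tag{14}$$
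We have $\alpha(\bar p-p)\le\lambda(p)\le\|T0\|$. So (6) shows that $\operatorname{Len}[0,p]<\infty$ for $p<\bar p$, and that for large $j$ the length over $[\bar p-2^{1-j},\bar p-2^{-j}]$ is at most a constant times the $j$th term of (14). Since the path is continuous, its length is finite.

Now suppose that (i) and (ii) both fail. We construct a path of infinite length in four steps.

*Step 1: the function $\ell$.* Put
$$\varphi(t)=\int_4^8\frac{\alpha(st)}{st}\,ds,\qquad\zeta(t)=2\int_0^{4t}\varphi .$$
The function $\varphi$ is continuous and nondecreasing, with $\varphi(0)=0$ because (i) fails. Also $\varphi(t)\ge\alpha(4t)/t$, so (9) holds. The function $\zeta$ is convex and $C^1$, and
$$4t\varphi(2t)\le\zeta(t)\le\alpha(32t).$$

Define $\ell_1(1-2^{-j})=\zeta(2^{1-j})$ for $j\ge0$, with $\log\ell_1$ affine between these points and $\ell_1(1)=0$. Let $\ell(p)=\zeta(1-p)+\ell_1(p)$. Since $\zeta$ is superadditive and $\ell_1$ is strictly decreasing,
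$$D(p,q)>\int_0^{|q-p|}\zeta\ \ge\int_0^{2|q-p|}t\varphi(t)\,dt\qquad(p\ne q).\tag{15}$$
So (11) holds for any $e$ with $|e|\le2$.

For $j\ge1$ put
$$I_j=\big[1-2^{-j},\,1-\tfrac34\,2^{-j}\big],\qquad\Delta_j=\log\frac{\zeta(2^{1-j})}{\zeta(2^{-j})}\ge\log2.$$
On $I_j$ we have $\ell\le2\ell_1$, and hence $-\ell'\ge2^j\Delta_j\ell$. For any $\tau_j>0$, condition (12) therefore holds on $I_j$ with $\tau=\tau_j$ and the constant $v_j=(2^{j-2}\Delta_j/\tau_j)^{1/2}$. Note that
$$\int_{I_j}v_j=\tfrac18\big(2^{-j}\Delta_j/\tau_j\big)^{1/2}.\tag{16}$$

*Step 2: the curvatures.* We find a unit vector $e$ and numbers $\tau_j$ with two properties. The sum of (16) over $j$ diverges, and for each $j$ there are pairs $(e_j,h_j)$ of curvature at most $\tau_j$ with $e_j$ arbitrarily close to $e$.

If $\sigma(e)=0$ for some $e$, take that $e$ and $\tau_j=2^{-j}$, and use Lemma 3.

Otherwise (14) diverges. By Lemma 3 there is a pair $(e,h)$ of curvature less than $2$. Use it for every $j$, with $\tau_j=2$. We have
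$$\log(1/\alpha(2^{5-j}))\le\log(1/\zeta(1))+\Delta_1+\dots+\Delta_j$$
and
$$\sum_j2^{-j/2}\sum_{i\le j}\Delta_i^{1/2}\le4\sum_i2^{-i/2}\Delta_i^{1/2}.$$
So the divergence of (14) forces that of the sum of (16).

*Step 3: the family.* The Hilbertian norm built below will have $|e|=\sqrt2$. Choose $\varepsilon_j\downarrow0$, with $\varepsilon_1\le\frac12$, so that (10) holds whenever
$$|p-q|\ge2^{-j-2},\qquad|\theta_p-e|\le\varepsilon_j,\qquad|\theta_q-e|\le\varepsilon_j.\tag{17}$$
This can be done before that norm is known. Indeed, for small $\varepsilon_j$, (17) gives $|z_q-z_p|\le\sqrt2|q-p|+2\varepsilon_j\le2|q-p|$. The first term on the right of (10) is at most $2\varepsilon_j\ell(0)$, and by compactness (15) has a uniform margin on $|p-q|\ge2^{-j-2}$.

We build a finite or infinite biorthogonal system $(f_i,f_i^*)$ with $\|f_i\|=1$, starting from $f_1=e$ and $\|f_1^*\|=1$. For $z=\sum c_if_i$ set
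$$Az=\sum2^ic_if_i^*,\qquad N(z)=\sum2^i|c_i|\,\|f_i^*\|.$$
Then $|z|^2=\sum2^ic_i^2$, so $\|z\|\le|z|\le N(z)$ and $\|Az\|\le N(z)$.

Let $\Pi$ be the projection defined by the current finite system. To *adjoin* a vector $z$ outside its span, take $f=(z-\Pi z)/\|z-\Pi z\|$ and $f^*=u\circ(\mathrm{Id}-\Pi)$, where $\|u\|=\langle f,u\rangle=1$. If $z$ is in the span, do nothing. This leaves $A$ and $N$ unchanged on the earlier span. Since $\|f^*\|\le\|\mathrm{Id}-\Pi\|$, we get $N(z)\le M'\|z\|$ with a constant $M'$ that is known before $z$ is chosen.

At stage $j$ we can therefore choose a pair $(e_j,h_j)$ from Step 2 such that, after $e_j-e$ is adjoined, $N(e_j-e)<\varepsilon_j$. In particular $|e_j|<2$. Adjoin $h_j$, and apply Lemma 5 on $I_j$. Take $n$ so large that the nodes in $I_j$ satisfy (10) and $N(\theta_p-e)<\varepsilon_j$, and that the polygon has at least half the length (16).

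Let $P$ consist of $0$, $1$ and the nodes of all the $I_j$, with $\theta_0=\theta_1=e$. Two points of $P$ that do not lie in the same interval satisfy (17) for some $j$. So the whole family is admissible.

*Step 4: the cone.* Let $V$ consist of all sums $\sum c_if_i$ with $N$ finite. It is a Banach space under $N$, continuously embedded in $B$. The set $\{\theta_p:p\in P\}$ is compact in $V$, and so is its closed convex hull $K$. On $K$ we have $N(x-e)\le\frac12$, hence $\|x\|\ge\frac12$ and $N(x)\le\frac52$.

It follows that $C=[0,\infty)K$ is a convex cone, closed in $B$, on which $\|Ax\|\le5\|x\|$. Also $A\theta_p\to Ae$ as $p\to1$. Lemma 4 gives an α-problem whose path visits the vertices of all the polygons in order. Its length is infinite. ∎

**PROOF OF THEOREM 2.** Replacing $T$ by $x\mapsto T(\bar px)/(k\bar p)$, we may assume that $k=\bar p=1$ and $1\le\lambda(0)\le\kappa$. Then (5) gives $L(\kappa)\le\sqrt\kappa$ for every norm.

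For the upper bound in (b), let $p_*=\sup\{p:\lambda(p)\ge1\}$. By (6) and continuity,
$$\operatorname{Len}[0,p_*]\le1+\Big(\frac{\log\kappa}{2\sigma(B)}\Big)^{1/2}.$$
By (5) and continuity, $\operatorname{Len}[p_*,1]\le1$.

For the lower bounds, take $\tau>\sigma(B)$ and a pair $(e,h)$ from Lemma 3. Let $V=C=\operatorname{span}(e,h)$, $\varphi\equiv1$ and $I=[p_0,1]$ with $p_0>0$. Given $\nu>0$, use functionals biorthogonal to $e,h$ to define $A$ so that
$$|se+yh|^2=(1+\nu)s^2+(1+\nu^{-1})y^2\ge(|s|+|y|)^2\ge\|se+yh\|^2.$$
If $\ell(0)=\kappa$ and (11), (12) hold, Lemmas 4 and 5 give $L(\kappa)\ge\int_Iv$. Condition (11) holds whenever $-\ell'>1+\nu$ on $[0,1]$.

(a) We may assume $\kappa>1$. Take $0<\nu<\sqrt\kappa-1$, $v\equiv\nu$ and $\ell(p)=\kappa(1-p)$. Then (11) holds, and $|e\pm vh|^2=(1+\nu)^2<\kappa$. So (12) holds if $\tau$ is chosen small enough, which is possible because $\sigma(B)=0$. Thus $L(\kappa)\ge(1-p_0)\nu$. Let $p_0\to0$ and $\nu\to\sqrt\kappa-1$.

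(b) Let $\kappa>3$ and $\nu=1$. Put $\Lambda=\log(\kappa-2)$ and $E(p)=\exp(\Lambda(1-p^2))$, and take
$$\ell(p)=E(p)-1+3(1-p),\qquad v(p)=p\Big(\frac{2\Lambda E(p)}{\tau E(p)+2\tau+2}\Big)^{1/2}.$$
Then $\ell(0)=\kappa$ and $-\ell'=2\Lambda pE+3$, so (11) holds. The right side of (12) is at most
$$2+(\tau E+2\tau+2)v^2/p=2+2\Lambda pE,$$
so (12) holds as well. Since $(1+t)^{-1/2}\ge1-t/2$ and $\int_0^1p\,E(p)^{-1}dp\le1/(2\Lambda)$,
$$\int_0^1v\ge\Big(\frac\Lambda{2\tau}\Big)^{1/2}\Big(1-\frac{1+1/\tau}{\Lambda}\Big).$$
Letting $p_0\to0$ and $\tau\downarrow\sigma(B)$ gives the lower bound in (b). ∎

## 3. Remarks

REMARK 1. In [2], α is any strictly increasing unbounded function with $\alpha(0)=0$. For such a function put
$$\alpha^*(r)=r\sup_{0<t\le r}\alpha(t)/t\ \ge\ \alpha(r).$$
A segment of length $r$ contains at least $r/(2t)$ nonoverlapping segments of length $t\le r$. Adding the monotonicity inequalities along it shows that $2T$ is $\alpha^*$-monotone whenever $T$ is α-monotone. Since $T$ and $2T$ have the same path, Theorem 1 applied to $\alpha^*$ settles the question for α. If $\alpha^*$ is infinite, only $C=\{0\}$ is possible.

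REMARK 2. In Lemma 4, $Tx$ is a subgradient at $x$ of the convex function $\mathbb E\,G$, so $x_p$ minimizes that function over $K_p$. Both theorems therefore remain true if only convex programs are considered. The cone, however, is chosen as part of each example. No lower bound is claimed for a cone prescribed in advance.

REMARK 3. In finite dimensions, compactness shows that the conditions on the norm in Theorems 1(ii) and 2(b) are equivalent. In general they differ. On $\ell^2$ take
$$\|x\|^2=\max\Big\{\|x\|_2^2,\ \sup_{j\ge1}\Big(\tfrac32x_j^2+\tfrac1{10j}\|x\|_2^2\Big)\Big\}.$$
The $j$th term can be active only where $x_j^2\ge\frac35\|x\|_2^2$. Near any nonzero point the norm is thus a maximum of at most two equivalent Hilbert norms, and $\sigma(e)>0$ everywhere. But $\sigma(e)=O(1/j)$ on the $j$th axis, so $\sigma(B)=0$. The difference disappears under renorming.

**PROPOSITION.** *If $\sigma(e)>0$ for one unit vector $e$, then $B$ has an equivalent 2-uniformly convex norm.*

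PROOF. Let $\|u\|=\langle e,u\rangle=1$. For small $y\in\ker u$ put
$$F(y)=\min\{t:\|(1-t)e+y\|\le1\}.$$
This function is convex with $0\le F(y)\le\|y\|$, so it is Lipschitz near $0$. The unit vectors $a(y)=(1-F(y))e+y$ tend to $e$ as $y\to0$, and $\|y-y'\|\le2\|a(y)-a(y')\|$. Hence, for some $c>0$ and all small $y,y'$, the midpoint of $a(y)$ and $a(y')$ stays in the unit ball when $c\|y-y'\|^2e$ is added to it. That is,
$$F\big(\tfrac12(y+y')\big)\le\tfrac12\big(F(y)+F(y')\big)-c\|y-y'\|^2.$$
The even function $H(y+te)=F(y)+F(-y)+t^2$ is Lipschitz near $0$ in $B$ and satisfies an inequality of the same form there. For small $\eta>0$, the set $\{H\le\eta\}$ is therefore the unit ball of an equivalent norm. For some $c'>0$, it contains the ball of radius $c'\|x-x'\|^2$ about the midpoint of any two of its points $x,x'$. So this norm is 2-uniformly convex. ∎

A 2-uniformly convex space has cotype 2 [5], and $L^s[0,1]$ does not when $2<s<\infty$. So for *every* equivalent norm on that space, and every α with $\alpha(r)/r\to0$ as $r\to0$, some α-problem has a truncation path of infinite length.
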